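# A short proof of convexity and uniqueness for the Gaussian $\mathcal W$-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal W$-information of Liardi *et al.* is the least mutual information between two random vectors that is compatible with their pairwise source–target marginals. Their main theorem states that, within the Gaussian family, this minimisation is a convex problem with a unique solution. Here we give a short elementary proof. After whitening, the Hessian of the objective is a weighted sum of squares, and the weights are non-negative by the AM–GM inequality for three numbers. This proves convexity for every cross-covariance $A\in\mathbb R^{d_X\times d_Y}$, and closes a gap in the original argument. The equality case gives uniqueness whenever $\operatorname{rank}A\ge\max(d_X,d_Y)-1$, and in particular whenever $A$ is non-singular. This threshold is sharp: the uniqueness originally claimed for rectangular $A$ of full rank is false in general when $|d_X-d_Y|\ge2$. For arbitrary $A$ we describe all minimisers.

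## I. Introduction

Why should Gaussian mutual information be convex in the two marginal covariances? It is a difference of concave log-determinants, so the usual composition rules do not decide the matter. The question arises in the work of Liardi, Blackburne, Rajpal, Rosas and Mediano [1], who extend the union information [2, 3] to several targets. Their main theorem [1, Theorem 1] asserts that the resulting Gaussian minimisation is convex and has a unique solution.

A proof must (1) control the curvature in every feasible direction, (2) show that the minimum is attained, and (3) identify the directions of zero curvature. The argument in [1] expands the second derivative into five traces and bounds them with four matrix lemmas. It treats only positive definite directions, none of which is feasible. Point (1) can instead be deduced from a trace convexity theorem of Hiai [4], but this moves the difficulty into that theorem and leaves (2) and (3) untreated (see Sec. IV).

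We obtain (1) and (3) together from the scalar inequality

$$x+y+\frac1{xy}\ \ge\ 3\qquad(x,y>0),\qquad\text{with equality only if }x=y=1. \tag{1}$$

Point (2) follows from compactness. The contributions of this note are:

1. a proof of the theorem from a single lemma, using no result of [1] and no matrix convexity theorem;
2. the sharp rank condition for uniqueness, and a description of the minimisers at every rank;
3. examples showing that the remaining restrictions are needed.

The whole proof of the theorem is in Appendix A.

## II. A convex problem for lower-order information

### A. Preliminaries: The Gaussian minimisation

Let $\boldsymbol X\in\mathbb R^{d_X}$ (the sources) and $\boldsymbol Y\in\mathbb R^{d_Y}$ (the targets) have a joint Gaussian law $P$ with positive definite covariance. We normalise each coordinate to mean zero and variance one, and write $A$ for the $d_X\times d_Y$ cross-covariance.

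As in the theorem of [1] (see Sec. II C and the end of Appendix B there), the competing laws $Q$ are jointly Gaussian. Such a law has the same $(X_i,Y_j)$-marginals as $P$ exactly when it is centred and its covariance lies in

$$\Delta_P=\left\{\Sigma=\begin{pmatrix}\Sigma_X&A\\A^\top&\Sigma_Y\end{pmatrix}\succeq0\ :\ \Sigma_{kk}=1\text{ for all }k\right\}. \tag{2}$$

We identify each law with its covariance.

**Definition 1** ([1]). Let $f(\Sigma)\in[0,\infty]$ be the mutual information $I(\boldsymbol X;\boldsymbol Y)$ under $\mathcal N(0,\Sigma)$. The Gaussian $\mathcal W$-information is

$$\mathcal W(\boldsymbol X;\boldsymbol Y)=\min_{\Sigma\in\Delta_P}f(\Sigma). \tag{3}$$

### B. Convexity and uniqueness in Gaussian systems

**Theorem 1.**

*(a) For every $A$, the function $f$ is convex on the compact convex set $\Delta_P$, and it attains a finite minimum there.*

*(b) If $\operatorname{rank}A\ge\max(d_X,d_Y)-1$, the minimiser is unique.*

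*(c) If $A$ is square and non-singular, the minimiser is positive definite, and so is an inner point of $\Delta_P$.*

The idea is as follows. Whitening $\boldsymbol X$ and $\boldsymbol Y$ separately turns a line in $\Delta_P$ into $R+tG$, where $R$ has identity diagonal blocks and $G$ is block diagonal. Let $\lambda_i$ be the eigenvalues of $R$, and let $G_{ij}$ be the entries of $G$ in an orthonormal eigenbasis. Then

$$2\,\frac{d^2}{dt^2}f(R+tG)\Big|_{t=0}=\sum_{i,j}\Big(\lambda_i+\lambda_j+\frac1{\lambda_i\lambda_j}-3\Big)G_{ij}^2 , \tag{4}$$

and Eq. (1) gives both the sign and the equality case.

Liardi *et al.* assume a non-singular cross-covariance, which for rectangular $A$ they take to mean $\operatorname{rank}A=\min(d_X,d_Y)$. Theorem 1 contains their convexity claim without this assumption. It contains their uniqueness claim whenever $|d_X-d_Y|\le1$, which includes the past-to-future setting $d_X=d_Y$. For every other pair of dimensions that claim is false, as the case $r=\min(d_X,d_Y)$ of the next result shows.

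**Proposition 1** (Sharpness). *Let $0\le r\le\min(d_X,d_Y)$ and $r\le\max(d_X,d_Y)-2$. Then there is a $P$ with $\operatorname{rank}A=r$ for which Eq. (3) has infinitely many minimisers.*

What remains unique at every rank is the pair of regressions.

**Proposition 2** (All minimisers). *For every $P$ there are matrices $B_X,B_Y$ such that $Q\in\Delta_P$ is a minimiser if and only if*

$$\mathbb E_Q[\boldsymbol Y\mid\boldsymbol X]=B_X^\top\boldsymbol X\qquad\text{and}\qquad\mathbb E_Q[\boldsymbol X\mid\boldsymbol Y]=B_Y^\top\boldsymbol Y .$$

Both propositions are proved in Appendix B. Neither is used for Theorem 1.

## III. Examples

**Example 1: Many minimisers at full rank.** Let $d_X=3$, $d_Y=1$ and $A=(a_1,a_2,a_3)^\top$, with $|a_2|,|a_3|<|a_1|<1$. Every law with the prescribed marginals satisfies $I(\boldsymbol X;Y)\ge I(X_1;Y)$. Following Barrett [7], make the weaker sources noisy copies of the strongest:

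$$X_i=\frac{a_i}{a_1}X_1+\sqrt{1-\frac{a_i^2}{a_1^2}}\;Z_i,\qquad i=2,3 .$$

Here $(Z_2,Z_3)$ is a centred Gaussian pair with unit variances and correlation $s\in(-1,1)$, independent of $(X_1,Y)$. These laws are distinct and non-degenerate, and any of them may serve as $P$. All have cross-covariance $A$, and all attain the lower bound.

**Example 2: A minimiser on the boundary.** Let $d_X=2$, $d_Y=1$ and $A=(\tfrac12,\tfrac12)^\top$, with independent sources under $P$. The law in $\Delta_P$ with $X_1=X_2$ attains the lower bound $I(X_1;Y)$. By Theorem 1(b) it is the only minimiser. So part (c) does not extend to rectangular $A$ of full rank, and singular covariances must be allowed in Eq. (2).

**Example 3: The Gaussian restriction matters.** Let $d_X=d_Y=3$ and $A=\rho\,\mathrm{Id}$, with $0<\rho<1$. Changing the signs of $X_i$ and $Y_i$ together preserves $\Delta_P$ and $f$, so it fixes the unique minimiser. That minimiser therefore has $\Sigma_X=\Sigma_Y=\mathrm{Id}$, and $\mathcal W=-\tfrac32\log(1-\rho^2)$.

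Now let $\boldsymbol X$ be a standard Gaussian vector conditioned on $X_1X_2X_3>0$. Put $\boldsymbol Y=\rho\boldsymbol X+\sqrt{1-\rho^2}\,\boldsymbol Z$, with $\boldsymbol Z$ an independent standard Gaussian vector. Any two coordinates of $\boldsymbol X$ are independent standard normals, so the $(X_i,Y_j)$-marginals are as prescribed. The vector $\boldsymbol Y$ has identity covariance, but it is not Gaussian, because $\mathbb E[Y_1Y_2Y_3]>0$. Its differential entropy is therefore below $\tfrac32\log(2\pi e)$, and

$$I(\boldsymbol X;\boldsymbol Y)=h(\boldsymbol Y)-\tfrac32\log\big(2\pi e(1-\rho^2)\big)<-\tfrac32\log(1-\rho^2).$$

Ref. [1] notes that Eq. (3) is an upper bound on the minimum over all laws. This example shows that the bound can be strict.

## IV. Related work

The closest work is [1, Appendix B], from which we keep the plan of differentiating twice along a line. There, both blocks of the direction are taken to be positive definite, and the trace estimates depend on this. A difference of two points of $\Delta_P$ has zero diagonal, so it is never of that form. Positive curvature along positive definite directions does not by itself imply convexity. For instance, the determinant of a symmetric $2\times2$ matrix has second derivative $2\det H$ along $H$. This is positive for $H\succ0$, but negative for every non-zero $H$ with zero diagonal.

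Convexity on positive definite covariances is implicit in the literature on trace inequalities. One can expand

$$2f(\Sigma)=\sum_{k\ge1}\frac1k\operatorname{Tr}\Big[\big(\Sigma_Y^{-1/2}A^\top\Sigma_X^{-1}A\,\Sigma_Y^{-1/2}\big)^k\Big],$$

and each term is jointly convex by Hiai's theorem [4], in the form [8, Theorem 2(2)] with $p=q=-1$. Zhang's simplified proof of that theorem [9] reduces it, through variational formulas, to the theorems of Lieb [10] and Ando [11]. The non-negativity of Eq. (4) can also be derived from Lieb's convexity of $M\mapsto\operatorname{Tr}(M^{-1}GM^{-1}G)$. Our simplification is that only the tangent plane of this function at the identity is needed. There the matrices being compared commute, so Eq. (1) suffices, and it gives the equality case as well.

Whitening the two vectors separately is the first step of Hotelling's canonical correlation analysis [12]. If only one marginal covariance varies, convexity reduces to that of $S\mapsto\log\det(\mathrm{Id}+KS^{-1})$ for $K\succeq0$. Diggavi and Cover [13] proved this by an information-theoretic argument, and Kim and Kim [14] by a reduction to eigenvalues.

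For the original union information, the joint law of each source with the whole target is fixed. The discrete problem is convex [2], and its minimiser need not be unique [15]. Gaussian couplings are optimal for Gaussian data [16, 17], and the case of two sources has a closed form [17, 18]. These results do not cover Eq. (3), where the law of the target also varies.

## V. Conclusion

Convexity and uniqueness for the Gaussian $\mathcal W$-information both follow from the sum of squares in Eq. (4). Convexity needs no rank assumption, and uniqueness holds down to the sharp threshold $\operatorname{rank}A=\max(d_X,d_Y)-1$. Below it, the minimisers still share their regressions. We have not treated the minimisation over non-Gaussian laws, which by Example 3 can have a smaller value.

## Appendix A: Derivation of the main theorem

### 1. Domain and objective

Let $\mathcal C$ be the convex set of positive semidefinite matrices with cross-covariance block $A$ and positive diagonal. Its slice $\Delta_P$ is convex, closed and bounded.

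We write $M^+$ for the Moore–Penrose inverse, which equals $M^{-1}$ when $M$ is invertible. A centred random vector lies almost surely in the range of its covariance. Since $A=\mathbb E[\boldsymbol X\boldsymbol Y^\top]$, every $\Sigma\in\mathcal C$ therefore satisfies

$$\Sigma_X\Sigma_X^+A=A,\qquad\Sigma_Y\Sigma_Y^+A^\top=A^\top. \tag{A1}$$

We use three standard facts about mutual information.

- **(F1) Gaussian formula** [5]. If $\Sigma_X,\Sigma_Y\succ0$, then $2f(\Sigma)=\log\det\Sigma_X+\log\det\Sigma_Y-\log\det\Sigma$. The value is $+\infty$ if $\Sigma$ is singular.
- **(F2) Data processing** [5]. Processing $\boldsymbol X$ and $\boldsymbol Y$ separately and independently cannot increase $I(\boldsymbol X;\boldsymbol Y)$. In particular, linear maps that are injective on their supports preserve it.
- **(F3) Lower semicontinuity** [6]. Relative entropy is jointly lower semicontinuous under weak convergence. Hence $f$ is lower semicontinuous in $\Sigma$.

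### 2. Curvature of $I(\boldsymbol X;\boldsymbol Y)$

**Lemma 1.** *Let $H=\operatorname{diag}(H_X,H_Y)$ be symmetric, with $\Sigma\pm H\in\mathcal C$ and $f(\Sigma)<\infty$. Then $g(t)=f(\Sigma+tH)$ is smooth near $0$, and $g''(0)\ge0$. If $g''(0)=0$, then*

$$H_X\Sigma_X^+A=0\qquad\text{and}\qquad H_Y\Sigma_Y^+A^\top=0. \tag{A2}$$

*Proof.* *Whitening.* Since $\Sigma_X\pm H_X\succeq0$, the range of $H_X$ lies in that of $\Sigma_X$. So $\boldsymbol X$ stays in the range of $\Sigma_X$ for $|t|\le1$. Write $\Sigma_X=U\Lambda U^\top$, where $U$ has orthonormal columns and $\Lambda\succ0$ is diagonal. The map $L_X=\Lambda^{-1/2}U^\top$ is injective on this range, and

$$L_X\Sigma_XL_X^\top=\mathrm{Id},\qquad L_X^\top L_X=\Sigma_X^+ .$$

Define $L_Y$ likewise, and put $L=\operatorname{diag}(L_X,L_Y)$, $R=L\Sigma L^\top$ and $G=LHL^\top$. Then $R$ has identity diagonal blocks, $G$ is block diagonal, and $g(t)=f(R+tG)$ by (F2). As $g(0)$ is finite, (F1) gives $R\succ0$ and, for small $t$,

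$$2g(t)=\log\det(\mathrm{Id}+tG)-\log\det(R+tG).$$

*Second derivative.* Let $\lambda_i>0$ be the eigenvalues of $R$, and let $G_{ij}=G_{ji}$ be the entries of $G$ in an orthonormal eigenbasis. Differentiating twice gives

$$2g''(0)=\operatorname{Tr}(R^{-1}GR^{-1}G)-\operatorname{Tr}(G^2)=\sum_{i,j}\Big(\frac1{\lambda_i\lambda_j}-1\Big)G_{ij}^2 .$$

In the original basis $G^2$ is block diagonal, while $R-\mathrm{Id}$ has zero diagonal blocks. Therefore

$$0=2\operatorname{Tr}\big((R-\mathrm{Id})G^2\big)=\sum_{i,j}(\lambda_i+\lambda_j-2)\,G_{ij}^2 .$$

Adding the last two displays gives Eq. (4). The numbers $\lambda_i$, $\lambda_j$ and $1/(\lambda_i\lambda_j)$ have product $1$, so their sum is at least $3$. Thus $g''(0)\ge0$.

*Equality.* If $g''(0)=0$, then $G_{ij}=0$ unless $\lambda_i=\lambda_j=1$. Hence $G(R-\mathrm{Id})=0$. The upper right block of this equation is

$$L_X\,(H_X\Sigma_X^+A)\,L_Y^\top=0 .$$

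The middle factor has its columns in the range of $\Sigma_X$ and, by Eq. (A1), its rows in the range of $\Sigma_Y$. The maps $L_X$ and $L_Y$ are injective on these ranges, so $H_X\Sigma_X^+A=0$. The lower left block gives the other identity. $\square$

### 3. Minimisers in $\Delta_P$

**Theorem 1** (restated). *(a) The function $f$ is convex on $\Delta_P$ and attains a finite minimum. (b) The minimiser is unique if $\operatorname{rank}A\ge\max(d_X,d_Y)-1$. (c) It is positive definite if $A$ is square and non-singular.*

*Proof.* (a) By Lemma 1, $f$ is convex on the positive definite matrices in $\mathcal C$. For any $\Sigma\in\mathcal C$, adding independent noise gives $f(\Sigma+\varepsilon\,\mathrm{Id})\le f(\Sigma)$ by (F2). With (F3), this shows that $f(\Sigma+\varepsilon\,\mathrm{Id})\to f(\Sigma)$ as $\varepsilon\downarrow0$. So $f$ is a pointwise limit of convex functions on $\mathcal C$, and is convex. By (F3) it attains its minimum on the compact set $\Delta_P$. The minimum is finite because $P$ is feasible.

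(b) Write any two minimisers as $\Sigma\pm H$, where $H$ is block diagonal with zero diagonal. By convexity $f$ is constant between them, so Eq. (A2) holds. By Eq. (A1), $\Sigma_X^+A$ has the same rank as $A$. Hence

$$\operatorname{rank}H_X\le d_X-\operatorname{rank}A\le1 .$$

A symmetric matrix with rank at most one and trace zero vanishes. So $H_X=0$, and likewise $H_Y=0$.

(c) If $A$ is invertible, Eq. (A1) shows that $\Sigma_X$ and $\Sigma_Y$ are invertible throughout $\Delta_P$. By (F1), $f$ is then finite only at positive definite $\Sigma$. $\square$

## Appendix B: Minimisers at arbitrary rank

*Proof of Proposition 1.* By symmetry, assume $d_X\ge r+2$. Let $P$ have identity marginal covariances, with $A_{ii}=\tfrac12$ for $i\le r$ and all other entries of $A$ zero. Its covariance is positive definite.

Take any minimiser. Replace its last two sources by a centred Gaussian pair with unit variances and correlation $s\in(-1,1)$, independent of everything else. The last two rows of $A$ vanish, so the new law lies in $\Delta_P$. By (F2) its mutual information is no larger. Each $s$ therefore gives a different minimiser. $\square$

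*Proof of Proposition 2.* By Theorem 1(a), the minimisers form a non-empty convex set. Choose $\Sigma$ in its relative interior, and put $B_X=\Sigma_X^+A$ and $B_Y=\Sigma_Y^+A^\top$. Uncorrelated jointly Gaussian vectors are independent. So, for $\Sigma'\in\Delta_P$, the two regression identities are equivalent to

$$\Sigma'_XB_X=A,\qquad\Sigma'_YB_Y=A^\top. \tag{B1}$$

By Eq. (A1), $\Sigma$ itself satisfies these equations.

Suppose that $\Sigma'$ is a minimiser. For small $\delta>0$ and $H=\delta(\Sigma'-\Sigma)$, the segment from $\Sigma-H$ to $\Sigma+H$ consists of minimisers. Lemma 1 gives $H_XB_X=0$ and $H_YB_Y=0$, so $\Sigma'$ satisfies Eq. (B1).

Conversely, suppose that $\Sigma'\in\Delta_P$ satisfies Eq. (B1). Put $\boldsymbol U=B_X^\top\boldsymbol X$ and $\boldsymbol V=B_Y^\top\boldsymbol Y$. Then $\boldsymbol Y-\boldsymbol U$ is independent of $\boldsymbol X$, and $\boldsymbol U-B_X^\top\boldsymbol V=B_X^\top(\boldsymbol X-\boldsymbol V)$ is independent of $\boldsymbol Y$. By (F2),

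$$I(\boldsymbol X;\boldsymbol Y)=I(\boldsymbol U;\boldsymbol Y)=I(\boldsymbol U;\boldsymbol V).$$

The Gaussian pair $(\boldsymbol U,\boldsymbol V)$ has marginal covariances $B_X^\top A$ and $B_Y^\top A^\top$, and cross-covariance $B_X^\top AB_Y$. None of these depends on $\Sigma'$. Hence $f(\Sigma')=f(\Sigma)$, and $\Sigma'$ is a minimiser. $\square$
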